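# Kernel Adjustment of Degree *m*: Minimax Rates for Bona Fide Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A density estimator has degree $m$ if it is a mixture, with nonrandom weights, of probability densities that each depend on at most $m$ of the $n$ observations. Examples are kernel adjusted estimators and subsample averages of arbitrary bona fide estimators.

We bound the minimax MSE and MISE at every degree for densities on the $d$-dimensional torus that are bounded away from zero and have known Hölder smoothness $s>2$. The rate $n^{-4/(d+4)}$ of nonnegative kernels can be improved by a power of $n$ if and only if $m\gtrsim\log n$. For $m\ge C\log n$ our bounds match up to constants, and for $d=1$ the rate is
$$n^{-2s/(2s+1)}+\big(n^{2s+2}m^{s-2}\big)^{-2/(4s+7)}.$$
The unrestricted minimax rate is attainable if and only if $m\gtrsim n^{d/(2s+d)}$.

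For densities that may vanish we find the minimax MSE up to logarithmic factors, when $d=1$ and the Hölder ball is large enough. A further term $n^{-4/5}m^{-8/15}$ appears, and the required degree has a phase transition at $s=10/3$.

*Key words:* Bona fide density estimator, kernel adjustment, U-statistic, subsample averaging, minimax rate

## 1. Introduction and Main Results

Let $X_1,\dots,X_n$ be independent with density $f$ in $d$ dimensions, and write $K_h=h^{-d}K(\cdot/h)$. The estimator of Rosenblatt (1956) and Parzen (1962),
$$f_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),$$
is bona fide, that is, a probability density for every sample, exactly when $K$ is a probability density. The second moments of such a kernel cannot vanish. Its bias is therefore in general at least of order $h^2$, and its worst-case mean square error (MSE) is at least of order $n^{-4/(d+4)}$, however many derivatives are assumed. This is a statistical form of the saturation of positive linear operators (Korovkin, 1957). Signed kernels reach $n^{-2s/(2s+d)}$ when $f$ has smoothness $s$.

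There are several ways around this barrier. One may repair a signed estimate afterwards (Gajek, 1986; Glad, Hjort and Ushakov, 2003). One may combine nonnegative estimates multiplicatively (Terrell and Scott, 1980; Jones, Linton and Nielsen, 1995). Or one may rescale or shift each kernel by means of a pilot estimate (Abramson, 1982; Hall and Minnotte, 2002). In each case the correction is a nonlinear function of the entire sample.

Srihera and Stute (2011) sought to reduce the bias by letting the data supply the kernel. For $d=1$ and given $\theta,\sigma,h$, their estimator is
$$\frac1{n(n-1)}\sum_{i\ne j}\frac{\sigma}{h^2}K\Big(\frac{\sigma x-\sigma X_i+\theta h-hX_j}{h^2}\Big).\tag{1.1}$$
Each summand is a density in $x$ that depends on two observations. For $\theta=\mathbb EX$ the bias has a new constant, but it is still of order $h^2$. Repeating the adjustment gives summands that depend on three, four or more observations. This raises a general question. *How many observations must interact before a bona fide estimator can exploit more than two derivatives, and what is the best rate for a given number?*

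Call $\hat f$ an estimator of **degree $m$** if
$$\hat f(x)=\sum_{S\subset\{1,\dots,n\},\ |S|\le m}w_S\,k_S\big(x;(X_i)_{i\in S}\big).\tag{1.2}$$
Here the $w_S\ge0$ are nonrandom and sum to one. Each $k_S$ is measurable and is a probability density in $x$. Apart from this the $k_S$ are arbitrary and may depend on $n$. By Jensen's inequality, independent randomization would not lower the risk.

The class contains (1.1) and its iterates with nonrandom parameters. It also contains every subagging scheme (Bühlmann and Yu, 2002) and every divide-and-conquer average built from bona fide estimates on subsamples of size $m$. To simulate one point from (1.2), only $m$ observations need to be read.

For signed estimates, undersmoothing on each subsample recovers the optimal rate; see Zhang, Duchi and Wainwright (2015) for the regression analogue. For bona fide estimates the extreme cases $m=1$ and $m=n$ are classical. We are not aware of earlier minimax results between them.

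We work on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $\ell$ be the largest integer strictly below $s$, and put
$$\|f\|_s=\max_{|\nu|\le\ell}\|\partial^\nu f\|_\infty+\max_{|\nu|=\ell}\sup_{x\ne y}\frac{|\partial^\nu f(x)-\partial^\nu f(y)|}{|x-y|^{s-\ell}}.$$
Our assumption is the following.

**(A):** $f$ belongs to the class $\mathcal F_a$ of densities on $\mathbb T^d$ with $f\ge a$ and $\|f\|_s\le L$. The constants $s>2$ and $0\le a<1<L$ are known.

With infima over all estimators of degree $m$, set
$$R_{n,m}=\inf_{\hat f}\sup_{f\in\mathcal F_a}\sup_x\mathbb E[\hat f(x)-f(x)]^2,\qquad 
R^{\rm int}_{n,m}=\inf_{\hat f}\sup_{f\in\mathcal F_a}\int\mathbb E[\hat f(x)-f(x)]^2dx .$$
Let $\kappa=4s+d^2+6d$ and
$$\alpha_n=n^{-s/(2s+d)},\qquad \beta_{n,m}=\big(n^{2(s+d)}m^{d(s-2)}\big)^{-1/\kappa},\qquad\gamma_n=n^{-2/(d+4)}.$$
Throughout, $c$ and $C$ are positive constants that depend only on $s,d,a,L$ and may change from line to line.

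**Theorem 1.1.** *Assume (A) with $a>0$. For all $1\le m\le n$,*
$$c\big(\alpha_n^2+\beta_{n,m}^2+\gamma_n^2e^{-Cm}\big)\le R^{\rm int}_{n,m}\le R_{n,m}\le C\big(\alpha_n^2+\beta_{n,m}^2+\gamma_n^2e^{-cm}\big).$$
*The upper bound is attained by an average over disjoint subsamples.*

Both $\alpha_n$ and $\beta_{n,1}$ are smaller than $\gamma_n$ by a power of $n$, and $\beta_{n,m}=\alpha_n$ at $m=n^{d/(2s+d)}$. This gives the following description.

**Corollary 1.2.** *Assume (A) with $a>0$, let $m=m_n$, and let $R$ denote either risk.*

1. *$R\asymp n^{-4/(d+4)}$ if and only if $m$ is bounded.*
2. *$R=O(n^{-4/(d+4)-\delta})$ for some $\delta>0$ if and only if $\liminf m/\log n>0$.*
3. *$R\asymp\beta_{n,m}^2$ for $C\log n\le m\le n^{d/(2s+d)}$.*
4. *$R\asymp n^{-2s/(2s+d)}$ if and only if $\liminf m\,n^{-d/(2s+d)}>0$.*

Thus no bounded number of adjustments improves the classical rate. Logarithmically many interacting observations give a rate that approaches $n^{-1}$ as $s\to\infty$. This happens although a subsample of that size rarely has any point in the smoothing window around $x$.

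Zeros of the density change the answer.

**Theorem 1.3.** *Assume (A) with $d=1$, $a=0$ and $L\ge\|1-\cos2\pi(\cdot)\|_s$. Put $\zeta_{n,m}=n^{-2/5}m^{-4/15}$. For $n\ge3$ and $1\le m\le n$,*
$$\frac{c}{\log n}\le\frac{R_{n,m}}{\alpha_n^2+\beta_{n,m}^2+\zeta_{n,m}^2}\le C(\log n)^8 .$$
*In particular, degree $m=\lceil n^\vartheta\rceil$ gives the rate $n^{-2s/(2s+1)}$ up to logarithmic factors if and only if*
$$\vartheta\ge\frac{\max\{1,\,3(s-2)/4\}}{2s+1}.$$

The MSE lower bounds also apply on the real line, the setting of (1.1). Take a smooth $\phi\ge0$ supported in $[-1,1]$ with $\sum_j\phi(\cdot+j)=1$. Random integer shifts turn a sample from $f\in\mathcal F_a$ into a sample from the density $f\phi$, whose Hölder norm is at most $CL$. Given an estimate of $f\phi$, fold its restriction to $[-1,1)$ onto the circle and spread the remaining mass uniformly. This preserves the degree and multiplies the maximal MSE by at most a constant.

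## 2. The Estimator and Its Smoothing Parameters

We multiply an ordinary kernel estimate by a factor $1+A$ computed from other observations. The multiplicative form is that of Jones, Linton and Nielsen (1995). Here, however, the factor need not estimate anything consistently. It only has to be bounded and to have a very accurate *mean*.

We state this requirement locally, so that it serves both theorems. Let $B(r)$ be the ball of radius $r$ about the origin. Fix a smooth symmetric density $K$ supported in $B(1/8)$.

**(B):** $Y_1,\dots,Y_m$ are i.i.d. in $\mathbb R^d$. On $B(1)$ their law has density $\omega F$, where $\omega\in(0,1]$ is known, and $F\ge a>0$ and $\|F\|_s\le L$ on $B(1)$.

We call $M=m\omega$ the effective sample size and write $F_h=K_h*F$.

**Proposition 2.1.** *For $0<h\le1$ there is a statistic $A=A(Y_1,\dots,Y_m)$ with $|A|\le1/2$ everywhere such that, under (B),*
$$|F_h(0)(1+\mathbb EA)-F(0)|\le C\,b(h,M),$$
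*where*
$$b(h,M)=h^s+h^2(h^2/M)^{(s-2)/(d+2)}+h^2e^{-cM}.\tag{2.1}$$

The proof is in Section 4. We now deduce the upper bound of Theorem 1.1.

We may assume $m\le n^{d/(2s+d)}$, since the bound is already $O(\alpha_n^2)$ at the largest such $m$. For $m<3$ the ordinary kernel estimator suffices.

For $m\ge3$, take three disjoint groups of $\lfloor m/3\rfloor$ observations. Let $p_1,p_2$ be the kernel estimates with kernel $K_{h/2}$ from the first two groups. Let $A(x)$ be the statistic of Proposition 2.1 for $Y_i=2(X_i-x)$ in the third group, where $X_i-x$ is represented in $[-1/2,1/2)^d$. Here $\omega=2^{-d}$ and $F(y)=f(x+y/2)$. Define
$$k(x)=p_1(x)\big[\tfrac12+A(x)\big]+p_2(x)\big[\tfrac12-S\big],\qquad S=\int p_1(y)A(y)\,dy.\tag{2.2}$$
Since $|A|$ and $|S|$ are at most $1/2$, we have $k\ge0$. Also $\int k=1$. Our estimator $\hat f$ is the average of $k$ over $\lfloor n/m\rfloor$ disjoint subsamples.

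Put $\bar f=K_{h/2}*f$ and $\Delta=\bar f\,(1+\mathbb EA)-f$. By independence, $\mathbb ES=\int\Delta$ and
$$\mathbb Ek-f=\Delta-\bar f\int\Delta .$$
Moreover $0\le k\le p_1+p_2$, so $\mathbb Ek(x)^2\le C(1+1/(mh^d))$. For some $c_0>0$, and provided $mh^d\le1$, it follows that
$$|{\rm Bias}\,\hat f(x)|\le C\big[h^s+h^2(h^2/m)^{\frac{s-2}{d+2}}+h^2e^{-c_0m}\big],\qquad{\rm Var}\,\hat f(x)\le\frac C{nh^d}.\tag{2.3}$$

For a target error $\varepsilon$, choose $h=(n\varepsilon^2)^{-1/d}$. Then
$$\begin{aligned}
h^s\le\varepsilon&\iff\varepsilon\ge\alpha_n,\\
h^2(h^2/m)^{\frac{s-2}{d+2}}\le\varepsilon&\iff\varepsilon\ge\beta_{n,m},\\
h^2e^{-c_0m}\le\varepsilon&\iff\varepsilon\ge\gamma_ne^{-c_0dm/(d+4)}.
\end{aligned}\tag{2.4}$$
Let $\varepsilon$ be the largest of the three right-hand sides. Then $h\le n^{-1/(2s+d)}$, so $mh^d\le1$. By (2.3) the MSE is at most $C\varepsilon^2$, which is the upper bound of Theorem 1.1.

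## 3. A Comparison of Rates

Table 1 evaluates the theorems for $d=1$. Its first four rows give the exponent $e$ in $R_{n,m}=n^{-e+o(1)}$. The last row gives the smallest $\vartheta$ for which degree $n^\vartheta$ yields the unrestricted exponent.

Table 1: Exponents of the minimax MSE

| | $s=3$, $a>0$ | $s=3$, $a=0$ | $s=8$, $a>0$ | $s=8$, $a=0$ |
|---|---|---|---|---|
| $m=o(\log n)$ | 0.800 | 0.800 | 0.800 | 0.800 |
| $m=\log^2n$ | 0.842 | 0.800 | 0.923 | 0.800 |
| $m=n^{1/20}$ | 0.847 | 0.827 | 0.938 | 0.827 |
| $m=n$ | 0.857 | 0.857 | 0.941 | 0.941 |
| critical $\vartheta$ | 1/7 | 1/7 | 1/17 | 9/34 |

For positive densities the critical exponent decreases to zero as $s$ grows. When zeros are allowed, it decreases until $s=10/3$ and then increases towards $3/8$.

## 4. Lemmas and Proofs

We first construct the factor $A$. Fix a smooth symmetric $H$ supported in $B(1/8)$, with $\int H=1$ and vanishing moments of orders $1,\dots,\ell$. For $0<v\le1$ put
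$$\Delta^v_0=H_v,\qquad\Delta^v_i=H_{v2^{-i}}-H_{v2^{1-i}}\quad(i\ge1).$$

The first lemma gives bounded, nearly unbiased estimates of analytic functions of local averages of $F$. It keeps only those products whose resolution levels have sum at most $j$. This truncation goes back to Smolyak (1963), and Robins et al. (2008) used a version of it for U-statistics.

**Lemma 4.1.** *Assume (B) with $M\ge1$. Let $\pi_1,\pi_2$ be given densities supported in $B(1/2)$, and put $t_\nu=\int\pi_\nu F$. Let*
$$\Phi(t_1,t_2)=\sum_{k,l\ge0}c_{kl}(1-t_1/L)^k(1-t_2/L)^l$$
*with given real coefficients $|c_{kl}|\le2$. For each integer $j\ge1$ there is a statistic $V$ such that*
$$|V|\le2^j(1+2^{jd}/M)\ \text{ everywhere},\qquad|\mathbb EV-\Phi(t_1,t_2)|\le C\big(2^{-j(s-1)}+e^{-cM}\big).$$

*Proof.* For complex $z$ define
$$P_\nu(z)=\sum_{i=0}^jz^i\int(\Delta_i^v*\pi_\nu)F,\qquad\nu=1,2.$$
By Taylor's formula, $|\int(H_u*\pi_\nu)F-t_\nu|\le Cu^s$ for $u\le1$. Hence $|P_\nu(1)-t_\nu|\le C2^{-js}$, and $|P_\nu(z)-t_\nu|\le Cv^s$ on the disc $|z|\le2^{s-1}$. Fix $v$ so that the last bound is at most $a/2$. Since $a\le t_\nu\le L$, on this disc
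$$|1-P_\nu(z)/L|\le q:=1-a/(2L).$$

Thus $G=\Phi(P_1,P_2)$ is analytic and bounded by $C$ on the disc. Let $G_J$ be the part of its defining series with $k,l\le J$. Then $|G-G_J|\le Cq^J$ on the disc. Write $[G]_j$ for the sum of the Taylor coefficients of orders $0,\dots,j$. Cauchy's estimates give
$$\big|[G_J]_j-\Phi(t_1,t_2)\big|\le C\big(2^{-j(s-1)}+q^J\big).\tag{4.1}$$

Take $J=\min\{\lceil C_1j\rceil,\lfloor M/(4N_0)\rfloor\}$, where $q^{C_1}\le2^{1-s}$ and the constant $N_0\ge1$ is chosen below. Then (4.1) is of the required order. If $J=0$, then $M$ is bounded and $V=0$ will do. Otherwise form $2J$ disjoint blocks of size $\lfloor m/(2J)\rfloor$. Their effective size $N$ satisfies $N\ge M/(4J)\ge N_0$.

On a block, estimate $\int\varphi F$ without bias by $N^{-1}\sum\varphi(Y_i)$. This produces independent unbiased estimates $\hat P_{\nu,1},\dots,\hat P_{\nu,J}$ of the polynomials $P_\nu$, $\nu=1,2$. Set
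$$\hat G=\sum_{k,l\le J}c_{kl}\prod_{i=1}^k(1-\hat P_{1,i}/L)\prod_{i=1}^l(1-\hat P_{2,i}/L),\qquad W=[\hat G]_j.$$
Then $\mathbb EW=[G_J]_j$.

We bound $W$ in $L^p$, with $p=2(d+s)$. Rosenthal's (1970) inequality states that independent centered variables satisfy
$$\Big\|\sum\xi_i\Big\|_p\le C_p\Big[\Big(\sum\mathbb E\xi_i^2\Big)^{1/2}+\Big(\sum\mathbb E|\xi_i|^p\Big)^{1/p}\Big].$$
The function $\Delta^v_i*\pi_\nu$ has $L^1$ norm at most $C$ and supremum norm at most $C2^{id}$. With $u_i=2^{id}/N$, the error in the $i$th coefficient of a block estimate therefore has $L^p$ norm at most
$$C(u_i^{1/2}+u_i^{1-1/p})\le C(u_i^{1/2}+u_i).$$

Let $r=2^{-1/4}\min(1,2^{-d}N^{1/j})$. For $i\le j$ we have $r^iu_i\le2^{-i/4}\min(1,u_i)$. Hence, on $|z|=r$,
$$\|\hat P_{\nu,1}(z)-P_\nu(z)\|_p\le C\sum_{i\ge0}2^{-i/8}\min(1,2^{id}/N_0)^{1/2}.$$
Fix $N_0$ so large that this is at most $a/4$. Every factor in the products defining $\hat G(z)$ then has $L^p$ norm at most $1-a/(4L)$. By independence, $\|\hat G(z)\|_p\le C$ on $|z|=r$.

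Put $D=1+2^{jd}/M$. Cauchy's formula, Minkowski's inequality and $J\le Cj$ yield
$$\|W\|_p\le Cr^{-j}=C2^{j/4}\max(1,2^{jd}/N)\le C2^{j/2}D.$$
Finally let $V=W1\{|W|\le2^jD\}$. Since $D\le2^{jd+1}$,
$$|\mathbb EV-\mathbb EW|\le\|W\|_p^p\,(2^jD)^{1-p}\le C2^{j(d+1-p/2)}=C2^{-j(s-1)}.\qquad\square$$

*Proof of Proposition 2.1.* Let $g=2^{-I}$, $I\in\mathbb Z$, be the smallest power of two with
$$g\ge C_2\max\{h,(h^2/M)^{1/(d+2)}\},\tag{4.2}$$
where $C_2\ge1$ is chosen below. It suffices to obtain the error bound $Ch^2(g^{s-2}+e^{-cM})$. If $g>1$ or $M<2$, then $A=0$ achieves this. So let $I\ge0$ and $M\ge2$.

Since $K$ is symmetric, on $B(1/2)$ we have
$$F_h(y)-F(y)=h^2\int\!\!\int_0^1(1-\theta)K(u)\,u^\top\nabla^2F(y+\theta hu)\,u\,d\theta\,du.$$
Thus $\|F-F_h\|_{s-2}\le Ch^2$ there. For $0\le i\le I$ put
$$\psi_i=\Delta_i^1-K_h*\Delta^1_i,\qquad D_i=\int\psi_iF=\int\Delta_i^1\,(F-F_h).$$
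The moment conditions on $H$ give
$$|D_i|\le Ch^22^{-i(s-2)},\qquad\Big|F(0)-F_h(0)-\sum_{i=0}^ID_i\Big|\le Ch^2g^{s-2}.\tag{4.3}$$
Also $|\psi_i|\le Ch^22^{i(d+2)}$, and $\psi_i$ is supported in $U_i=B(2^{-i-1})$.

An empirical mean of $\psi_i$ can be too large when several points fall into $U_i$. We therefore use only the first such point. Let
$$m_i=\min\{\lfloor m/2\rfloor,\ \lceil(6L\omega|U_i|)^{-1}\rceil\}.$$
If one of $Y_1,\dots,Y_{m_i}$ lies in $U_i$, let $Y^*$ be the first that does and put $Z_i=\psi_i(Y^*)/(m_i\omega)$. Otherwise put $Z_i=0$. Then
$$|Z_i|\le Ch^24^i(1+2^{id}/M),\qquad\mathbb EZ_i=\varphi_i(t_2)D_i,$$
where $t_2$ is the average of $F$ over $U_i$ and
$$\varphi_i(t)=\frac1{m_i}\sum_{k=0}^{m_i-1}(1-\omega|U_i|t)^k.$$

For complex $|t|\le2L$ we have $|\varphi_i(t)-1|\le e^{1/3}-1<1/2$. So $1/\varphi_i$ has a power series in $1-t/L$ with coefficients bounded by 2. Also $1/t=L^{-1}\sum_k(1-t/L)^k$. Lemma 4.1 therefore applies to
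$$\Phi(t_1,t_2)=\frac1{t_1\varphi_i(t_2)},$$
with $\pi_1=K_h$, so that $t_1=F_h(0)$, and with $\pi_2$ uniform on $U_i$. Let $V_i$ be the resulting statistic for $j=I-i+1$, computed from the last $\lceil m/2\rceil$ observations. Define
$$A=\sum_{i=0}^IZ_iV_i .$$

For all values of the data,
$$|A|\le Ch^2\sum_{i=0}^I4^i2^{I-i}\Big(1+\frac{2^{id}}M\Big)\Big(1+\frac{2^{(I-i)d}}M\Big)\le C\frac{h^2}{g^2}\Big(1+\frac1{Mg^d}\Big).$$
By (4.2) this is at most $1/2$ when $C_2$ is large. Since $Z_i$ and $V_i$ are independent,
$$\Big|F_h(0)\mathbb EA-\sum_{i}D_i\Big|\le C\sum_i|D_i|\big(2^{-(I-i)(s-1)}+e^{-cM}\big)\le Ch^2(g^{s-2}+e^{-cM}).$$
Together with (4.3) this proves the proposition. $\square$

We turn to the lower bounds. Every estimator has maximal MISE at least $c\alpha_n^2$ over $\mathcal F_a$. This is classical (Hasminskii and Ibragimov, 1990; Tsybakov, 2009, Chapter 2). The usual proof adds disjoint bumps to a constant density and applies unchanged on the torus.

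For an estimator of degree $m$, pad each $k_S$ with unused arguments, sum with the weights $w_S$ and symmetrize. This shows that
$$\mathbb E_f\hat f(x)=T_x(f):=\int k(x;y)\prod_{i=1}^mf(y_i)\,dy,\tag{4.4}$$
where $k$ is symmetric in $y$ and is a density in $x$. So $T_x$ is homogeneous of degree $m$ and monotone on nonnegative functions.

Write $e_x(f)$ for the root MSE at $x$. For densities $f,f^*$ let $\chi^2(f^*,f)=\int(f^*-f)^2/f$. As in Brown and Low (1996), we use the Cauchy–Schwarz bound
$$|T_x(f^*)-f(x)|\le\big(1+\chi^2(f^*,f)\big)^{n/2}e_x(f).\tag{4.5}$$
It is essential below that $f^*$ need not be smooth.

**Lemma 4.2.** *Under (A), an estimator of degree $m$ with maximal MISE $\varepsilon^2$ satisfies $\varepsilon\ge c\gamma_ne^{-Cm}$.*

*Proof.* For $\theta\in\mathbb R^{2d}$ let
$$f_\theta(y)=1+\sum_{j=1}^d(\theta_j\cos2\pi y_j+\theta_{d+j}\sin2\pi y_j).$$
On a small fixed cube $\Theta$ about the origin, $f_\theta\in\mathcal F_a$ and $f_\theta\ge1/2$. By Fubini's theorem there is an $x$ at which the average of $e_x(f_\theta)^2$ over $\Theta$ is at most $\varepsilon^2$. In particular $k(x;\cdot)$ is integrable.

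Let $\delta=c\gamma_n$ with $c$ small, and define $\theta^*$ by
$$f_{\theta^*}(y)=1-\frac{1+\delta}d\sum_{j=1}^d\cos2\pi(y_j-x_j).$$
Then $f_{\theta^*}(x)=-\delta$. The negative part of $f_{\theta^*}$ is at most $\delta$ and is supported within distance $C\sqrt\delta$ of $x$. Hence
$$v=\frac{(f_{\theta^*})_+}{\int(f_{\theta^*})_+}-f_{\theta^*}$$
satisfies $\int v=0$, $|v|\le C\delta\le1/2$ and $\int v^2\le C\delta^{2+d/2}\le C/n$.

The function $p(\theta)=T_x(f_\theta+v)-f_\theta(x)$ is a polynomial of degree at most $m$. By (4.5), $|p(\theta)|\le Ce_x(f_\theta)$ on $\Theta$. Since $f_{\theta^*}+v$ is a density, $p(\theta^*)\ge\delta$.

Expand $p$ in the orthonormal product Legendre polynomials of $\Theta$. There are at most $(m+1)^{2d}$ terms. Each coefficient is at most $C\varepsilon$, and each basis polynomial is at most $C^m$ in absolute value at $\theta^*$. Thus $\delta\le C^m\varepsilon$. $\square$

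This proof uses only that $\hat f\ge0$ and that its mean is a polynomial in $f$ of degree at most $m$. It therefore also covers nonnegative estimators whose integrable summands take both signs. The next proof uses the positivity of the summands themselves.

**Lemma 4.3.** *Under (A), an estimator of degree $m$ with maximal MISE $\varepsilon^2$ satisfies $\varepsilon\ge c\beta_{n,m}$.*

*Proof.* Put
$$g=1/\lceil(n^2m^{d+4})^{1/\kappa}\rceil,\qquad h^2=C_3mg^{d+2},$$
with $C_3$ chosen below. Note that $mg^d\le(m^{2s+d}/n^d)^{2/\kappa}$. If $h>g/8$, then $m\ge cn^{d/(2s+d)}$, so $\beta_{n,m}\le C\alpha_n$ and the classical bound suffices. Assume therefore that $h\le g/8$.

Partition the torus into cubes of side $g$ with centers $z_\nu$. Let $\phi$ be smooth, with $0\le\phi\le1$, equal to one on $[-1/4,1/4]^d$ and supported in $(-1/2,1/2)^d$. Let $P_\nu$ be polynomials of degree at most two whose coefficients are independent and uniform on $[-1,1]$. Consider the random density
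$$f=1+\lambda g^s\sum_\nu\Big[(P_\nu\phi)\Big(\frac{\cdot-z_\nu}g\Big)-g^d\int P_\nu\phi\Big].\tag{4.6}$$
For a small constant $\lambda$, every realization lies in $\mathcal F_a$ and takes values in $[1/2,3/2]$.

The cubes $z_\nu+g[-1/8,1/8]^d$ have total volume $4^{-d}$. So one of them contains a point $x$ at which the prior mean of $e_x(f)^2$ is at most $4^d\varepsilon^2$. For this $x$ and $\nu$ set
$$u(y)=\lambda\eta g^{s-2}(|y-x|^2-h^2)\,\phi\Big(\frac{y-z_\nu}g\Big),\qquad\tilde f=f+u-\int u.$$
Passing from $f$ to $\tilde f$ translates the coefficients of the single polynomial $P_\nu$ by $O(\eta)$. For a small constant $\eta$, they remain in $[-1,1]$ with probability at least $1/2$. Translation preserves Lebesgue measure. Hence there is a realization for which both $f$ and $\tilde f$ have the form (4.6) and
$$e_x(f)+e_x(\tilde f)\le C\varepsilon.$$

Let $\delta=-u(x)=\lambda\eta C_3mg^{s+d}$. The choice of $g$ gives $\delta\asymp\beta_{n,m}$ and $n\delta^2h^d\le C$. Moreover $\int|u|\le C'g^{s+d}$, where $C'$ does not depend on $C_3$. Choose $C_3$ so that $m\int|u|\le\delta/8$.

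Now consider the density $f^*=f+u_+-\int u_+$. Since $f\ge1/2$, we have $f^*\ge(1-2\int u_+)f$. Monotonicity and homogeneity of $T_x$ give
$$T_x(f^*)\ge\Big(1-2m\int u_+\Big)T_x(f)\ge f(x)-\tfrac38\delta-C\varepsilon.$$
On the other hand, $f^*-\tilde f=u_--\int u_-$, and $0\le u_-\le\delta1\{|y-x|\le h\}$. Thus $\chi^2(f^*,\tilde f)\le C\delta^2h^d\le C/n$. By (4.5),
$$T_x(f^*)\le\tilde f(x)+C\varepsilon\le f(x)-\tfrac78\delta+C\varepsilon.$$
The two displays imply $\delta\le C\varepsilon$. $\square$

Lemmas 4.2 and 4.3, the classical bound and Section 2 prove Theorem 1.1. For Theorem 1.3 we write $\Lambda=\log n$. We may assume that $n$ is large, since bounded $n$ only affects the constants.

**Lemma 4.4.** *Under the assumptions of Theorem 1.3, $R_{n,m}\ge c\Lambda^{-4/5}\zeta_{n,m}^2$.*

*Proof.* If $m>n^{3/8}$, then $\zeta_{n,m}\le n^{-1/2}\le\alpha_n$. So let $m\le n^{3/8}$. For $0\le t\le1$ put
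$$g_t(y)=1-\cos2\pi y+t,\qquad f_t=g_t/(1+t)\in\mathcal F_0.$$

Average a given estimator of degree $m$ over $|x|\le1/(2n)$. The mean $T(f)$ of this average has the form (4.4) with a symmetric kernel $\bar k(y)$. Since $k$ is a density in $x$, we have $0\le\bar k\le n$.

Regard the average as an estimator of $f_t(0)$, and let $\varepsilon$ be $1/n$ plus its maximal root MSE over $t$. This exceeds the maximal root MSE of the given estimator by at most $C/n$. It therefore suffices to prove
$$\varepsilon\ge c(\tau/n)^{2/5},\qquad\tau=m^{-2/3}/\Lambda.$$
We may assume $\varepsilon\le n^{-2/5}$. Let $t=Q\varepsilon$ with a large constant $Q$. The constants $c_1$ and $C$ below do not depend on $Q$. For large $n$ we have $8t\le\tau$ and $(1+8t)^m\le2$. The interval $U=\{g_0\le8t\}$ has length at most $C\sqrt t$.

We first show that $\bar k$ must give weight to observations in $U$. For $0\le z\le1/8$ we have $(1+z)^4\le1+8z$. Hence $g_t\le g_0^{3/4}g_{8t}^{1/4}$ outside $U$. By Hölder's inequality,
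$$\int_{(U^c)^m}\bar k\prod g_t(y_i)\,dy\le T(g_0)^{3/4}T(g_{8t})^{1/4}\le\varepsilon^{3/4}(18t)^{1/4}\le t/4$$
for large $Q$. But $T(g_t)\ge t/(1+t)-\varepsilon\ge t/2$. So the points with some coordinate in $U$ contribute at least $t/4$ to $T(g_t)$.

Define
$$\Gamma(y_2,\dots,y_m)=m\int_U\bar k(y)\,dy_1\in[0,n^2],$$
and let $\mathbb E_t$ denote expectation for $m-1$ observations from $f_t$. Since $g_t\le9t$ on $U$, symmetry gives $t/4\le18t\,\mathbb E_t\Gamma$. Thus $\mathbb E_t\Gamma\ge1/72$.

Next we transfer this bound from $f_t$ to $f_\tau$. Write $f_t/f_\tau=1+w$. Then $-1\le w\le\tau\le1/\Lambda$, so $(1+w)^\Lambda\le1+\Lambda w+2\Lambda^2w^2$. Also $\int wf_\tau=0$ and
$$\int w^2f_\tau\le\tau^2\int\frac1{f_\tau}\le C\tau^{3/2}.$$
Under $f_\tau$, the likelihood ratio of the $m-1$ observations therefore has $L^\Lambda$ norm at most $\exp(Cm\Lambda\tau^{3/2})\le C$. Hölder's inequality gives
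$$1/72\le C\,(n^2)^{1/\Lambda}(\mathbb E_\tau\Gamma)^{1-1/\Lambda}.$$
Hence $\mathbb E_\tau\Gamma\ge c_1>0$.

Finally let $f^*=(f_\tau+t1_U)/(1+t|U|)$. Keep the terms of order zero and one in $t1_U$, and use $m|U|\tau\to0$. For large $n$ this gives
$$T(f^*)\ge(1-mt|U|)\big(T(f_\tau)+c_1t\big)\ge f_\tau(0)-\varepsilon+c_1t/2.$$
Also $\chi^2(f^*,f_\tau)\le t^2\int_U1/f_\tau\le Ct^{5/2}/\tau$. If $nt^{5/2}\le\tau$, then (4.5), applied to the averaged estimator, yields $T(f^*)\le f_\tau(0)+C\varepsilon$. This is impossible when $Q$ is large. Therefore $Q\varepsilon=t>(\tau/n)^{2/5}$. $\square$

*Proof of Theorem 1.3.* The lower bound follows from Lemmas 4.3 and 4.4 and the classical bound. For the upper bound we first construct a nonnegative estimate and then normalize it.

Take three groups of $\mu$ observations, where $C_4\Lambda\le\mu\le n/3$ and $C_4$ is large. Put
$$\tau=(C_4\Lambda/\mu)^{2/3},\qquad\varepsilon=\max\{\alpha_n,\beta_{n,\mu},(\tau/n)^{2/5}\}\le n^{-2/5}.$$
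We shall construct from them a function $k\ge0$ such that, for all $f\in\mathcal F_0$ and all $x$,
$$\int k\le C\Lambda,\qquad|\mathbb Ek(x)-f(x)|\le C\varepsilon,\qquad{\rm Var}\,k(x)\le C(n/\mu)\varepsilon^2.\tag{4.7}$$

*Step 1: the order of magnitude of $f(x)$.* Call the numbers $\rho=L4^{-j}\ge\tau$, $j\ge0$, levels. Put $w=L^{-3/2}\sqrt\rho/10$ and $\omega=\rho w\le1$. Since $f\ge0$ and $|f''|\le L$, we have $f'^2\le2Lf$. Hence
$$|\sqrt{f(y)}-\sqrt{f(x)}|\le\sqrt\rho/10\quad\text{for }|y-x|\le w.\tag{4.8}$$

Let $\hat\rho(x)$ be the largest level for which at least $2\mu\omega$ points of the first group lie within distance $w$ of $x$. Put $\hat\rho(x)=0$ if there is no such level.

Call a level admissible if $\rho/4\le f(x)\le16\rho$, and call $0$ admissible if $f(x)\le16\tau$. By (4.8), the expected count is at most $0.36$ times the threshold when $f(x)\le\rho/4$. It is at least $3.6$ times the threshold when $f(x)\ge4\rho$. Every threshold is at least $cC_4\Lambda$. For large $C_4$, Chernoff's bound shows that $\hat\rho(x)$ is admissible with probability at least $1-n^{-10}$.

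*Step 2: one estimate for each level.* Let $k_0$ be the kernel estimate from the second group with bandwidth $\sqrt\varepsilon$. Its bias is $O(\varepsilon)$. If $0$ is admissible, its variance is at most
$$C(\tau+\varepsilon)/(\mu\sqrt\varepsilon)\le C(n/\mu)\varepsilon^2.$$

If a level $\rho$ is admissible, then $Y_i=(X_i-x)/w$ satisfies (B) with $F(y)=f(x+wy)/\rho$, and with fixed constants in place of $a$ and $L$. Indeed, (4.8) bounds $F$ above and below, and $f'^2\le2Lf$ bounds $F'$. The higher derivatives and the Hölder seminorm are bounded because $w\le1$ and $w^2/\rho$ is constant.

Put
$$h=\frac{\sqrt{\rho/L}}{n\varepsilon^2}\le n^{-1/(2s+1)},\qquad\nu=\min\{\mu,\lceil1/(\omega h)\rceil\}.$$
Form the kernel estimate $p$ with bandwidth $hw$ from $\nu$ points of the second group. Form $A(x)$ by Proposition 2.1 from $\nu$ points of the third. Let $k_\rho$ be the average of $p(1+A)$ over $\lfloor\mu/\nu\rfloor$ disjoint pairs of such blocks.

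Since $\nu\omega h\le2$, for admissible $\rho$ we obtain
$${\rm Var}\,k_\rho(x)\le\frac{C\rho^2}{\mu\omega h}\le C(n/\mu)\varepsilon^2.$$
The bias is at most $C\rho\,b(h,\nu\omega)$. If $\nu\omega\ge1/h$, this is at most $Ch^s\le C\varepsilon$.

Otherwise $\nu=\mu$. The first term of (2.1) again contributes $O(\varepsilon)$, and the third contributes $O(1/n)$ for large $C_4$. The second contributes at most a constant times
$$\rho h^2\big(h^2/(\mu\omega)\big)^{(s-2)/3}.$$
As a function of $\rho$ this is a multiple of a power, so its maximum on $[\tau,L]$ is at an endpoint. At $\rho=L$ it is $O(\varepsilon)$ by (2.4). At $\rho=\tau$ we have $\mu\omega\ge1$, so it is at most $\tau h^2\le\tau^2/(n^2\varepsilon^4)\le\varepsilon$.

Define $k(x)=k_{\hat\rho(x)}(x)$. For all values of the data, each $k_\rho$ is nonnegative, is bounded by $Cn^2$ and has integral at most $3/2$. There are $O(\Lambda)$ levels, and $\hat\rho$ is independent of all the $k_\rho$. Together with Step 1 this proves (4.7).

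*Step 3: normalization.* We use von Neumann's rejection method, truncated after finitely many trials. Let $D=C\Lambda$ be the bound on $\int k$ in (4.7), which does not depend on $\mu$. Take $r=\lceil2D\Lambda\rceil$ independent copies $k^{(1)},\dots,k^{(r)}$, with integrals $Z_1,\dots,Z_r$. Set
$$\Pi_l=\prod_{i=1}^l(1-Z_i/D),\qquad\tilde k(x)=\frac1D\sum_{l=1}^r\Pi_{l-1}k^{(l)}(x)+\Pi_r.$$
Then $\tilde k\ge0$, and $\int\tilde k=1$ by telescoping. With $z=\mathbb EZ_1=1+O(\varepsilon)$ and $\pi=(1-z/D)^r\le1/n$,
$$\mathbb E\tilde k(x)=(1-\pi)\,\mathbb Ek(x)/z+\pi=f(x)+O(\varepsilon).$$

Put $\sigma=\varepsilon\sqrt{n/\mu}$. By (4.7) and Minkowski's inequality, each $Z_i$ has standard deviation at most $C\sigma$. The factors of $\Pi_l$ lie in $[0,1]$, so $\Pi_l$ has standard deviation at most $Cr\sigma/D\le C\Lambda\sigma$. The same bound holds for $\Pi_{l-1}k^{(l)}(x)$, because $\mathbb Ek(x)\le C$. Hence $\tilde k(x)$ has standard deviation at most $C\Lambda^2\sigma$.

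Now choose $\mu=\lfloor m/(3r)\rfloor$, so that $\tilde k$ uses at most $m$ observations. If $\mu<C_4\Lambda$, then $m\le C\Lambda^3$. In that case the ordinary kernel estimator already has MSE at most $Cn^{-4/5}\le C\Lambda^2\zeta_{n,m}^2$.

Otherwise $\mu\asymp m/\Lambda^2$. The average of $\tilde k$ over $\lfloor n/m\rfloor$ disjoint subsamples has MSE at most $C\Lambda^6\varepsilon^2$. Since
$$\varepsilon^2\le C\Lambda^2(\alpha_n^2+\beta_{n,m}^2+\zeta_{n,m}^2),$$
the upper bound follows. The last assertion of the theorem is a comparison of exponents. $\square$

## 5. Conclusions

What a bona fide estimator can gain by adjusting its kernels to the data depends on how many observations interact. For positive Hölder densities on the torus, bounded degree leaves the classical rate unchanged. Logarithmic degree improves its exponent, and degree of order $n^{d/(2s+d)}$ is necessary and sufficient for the unrestricted rate. In one dimension, zeros remove the logarithmic threshold for the MSE, and they determine the required degree once $s>10/3$.

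Some questions remain. We have not identified the exponent when $m$ is a small multiple of $\log n$. With zeros, we have not determined the exact logarithmic factors, the MISE, or the rates for $d>1$. Our estimators also use the constants in (A), and adaptation to them at a fixed degree is left open.
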